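\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Klin}{K_{\mathrm{lin}}}
\newcommand{\Kcvx}{K_{\mathrm{cvx}}}
\newcommand{\Kquad}{K_{\mathrm{quad}}}

\title{On the sharp stability horizon of the explicit-implicit Euler discretization of the Euler-Lagrange ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euler-Lagrange ODE of order $p\ge2$ minimizes a convex function at the rate $O(1/t^p)$, but its naive explicit-implicit Euler discretization can diverge. Let $\delta$ be the step size, $L$ the smoothness constant, $C$ the constant in the ODE, and $\eta=CLp^2\delta^p$. For quadratic objectives, Walker and Zhang obtained the stability condition $\eta k^{p-2}<4$ on the iteration number $k$. We determine the stability horizon on the class of all convex $L$-smooth functions, including its leading constant. As $\eta\to0$, it is asymptotic to
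\[
\left(\frac{(3+2\sqrt2)\log(1/\eta)}{\eta}\right)^{\frac1{p-1}}.
\]
This follows from matching upper and lower bounds on the exponential growth of the worst-case error. The same bounds show that the rate $O(1/t^p)$ holds uniformly over the class exactly while $\eta k^{p-1}$ stays bounded. For quadratics, we prove the rate $O(1/t^p)$ on the whole range $\eta k^{p-2}<4$, show that this range is asymptotically sharp when $p>2$, and extend the rate to objectives with a sufficiently regular nondegenerate minimum.
\end{abstract}

\section{Introduction}
Accelerated optimization methods are often designed by discretizing a differential equation. Su, Boyd and Cand\`es identified the ODE behind Nesterov's method \cite{su}, and Wibisono, Wilson and Jordan placed it in a family of Euler-Lagrange equations with arbitrarily fast polynomial rates \cite{wwj}. They also observed that the naive discretization first approaches the minimizer and later diverges.

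Walker and Zhang studied this effect on quadratic objectives \cite{wz}. They located the iteration at which the spectral radius of the update matrix crosses one, and they asked whether the rate of the ODE holds until then and what happens for more general objectives. Cheng, Liu and Shang later derived the analogous eigenvalue condition for a linearized symplectic Euler scheme with variable steps \cite{cls}. Such a condition concerns one update matrix at a time. It does not by itself bound their product, and it does not control the nonlinear iteration.

The naive discretization is a heavy-ball method whose momentum tends to one. For related parameter schedules, the rate $O(1/k^2)$ is known on quadratics \cite{fb,orvieto}, and $O(1/k)$ is known on smooth convex functions when the step size decreases suitably \cite{gfj,sgd}. Ma and Zhang proved that no predetermined heavy-ball schedule in their model attains $O(1/k^2)$ on all smooth convex functions \cite{mz}. Their lower bound decays polynomially, so it does not detect instability.

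More is known for constant parameters. The method can cycle on nonquadratic functions \cite{lrp,gtd}. Pasechnyuk-Vilensky and Tak\'a\v{c} characterized its uniform convergence through mixtures of rotating geometric sequences \cite{pt}, and Hernanz found the leading constant in its optimally tuned rate \cite{hernanz}. These results concern fixed parameters and a fixed condition number as $k\to\infty$. In our problem the parameters vary, and the time of divergence depends both on how far the error first decays and on how fast it then grows.

\subsection{Problem Setting}
We minimize a convex function $f:\R^d\to\R$ that is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. We assume that $f$ has a minimizer $x^*$. The dimension $d$ is arbitrary, and $|\cdot|$ is the Euclidean norm.

\subsection{A Continuous Time Solution}
Fix a real number $p\ge2$ and $C>0$. The Euclidean Euler-Lagrange ODE of \cite{wwj} is
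\[
\ddot X_t+\frac{p+1}{t}\dot X_t+Cp^2t^{p-2}\nabla f(X_t)=0.
\]
Its solutions satisfy $f(X_t)-f(x^*)=O(1/t^p)$. In first-order form it reads $\dot X_t=\frac pt(Z_t-X_t)$, $\dot Z_t=-Cpt^{p-1}\nabla f(X_t)$.

\subsection{Discretization Scheme}
With step size $\delta>0$ and $t=\delta k$, the explicit-implicit Euler method is
\begin{equation}\label{eq:scheme}
x_{k+1}=x_k+\frac pk(z_k-x_k),\qquad
z_{k+1}=z_k-Cp\,\delta^p(k+1)^{p-1}\nabla f(x_{k+1}).
\end{equation}
As in \cite{wz}, we consider indices $k>p$. We start from rest at $k_0=\lfloor p\rfloor+1$, so that $z_{k_0}=x_{k_0}$, and write $R=|x_{k_0}-x^*|$. Throughout,
\[
\eta=CLp^2\delta^p,\qquad s_k=\eta k^{p-2},\qquad S_k=\frac{\eta k^{p-1}}{p-1}.
\]
The stability condition of \cite[Theorem 3.1]{wz} is $s_k<4$. It means $\eta<4$ when $p=2$, and $k<\Klin:=(4/\eta)^{1/(p-2)}$ when $p>2$.

\subsection{Our Contribution}
The table gives the number of iterations for which each guarantee holds, as $\eta\to0$.
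\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Objectives & Rate $O(1/t^p)$ & Stability\\ \hline
Convex $L$-smooth, $p\ge2$ & $\Theta(\eta^{-1/(p-1)})$ & $\sim\big((3+2\sqrt2)\,\eta^{-1}\log\eta^{-1}\big)^{1/(p-1)}$\\ \hline
Quadratic, $p>2$ & $\sim\Klin$ & $\sim\Klin$\\ \hline
Quadratic, $p=2$ & all iterations & all iterations\\ \hline
\end{tabular}
\end{center}
The first row is our main result. To our knowledge, neither this horizon nor the sharp growth exponent behind it was known. It shows that linearizing the gradient predicts the wrong power of $\eta$ when $p>2$, and misses the instability altogether when $p=2$. The other two rows strengthen the theorem of \cite{wz} from an eigenvalue condition to a convergence rate on its entire range. The last row is close to \cite{fb,orvieto} and is included for completeness.

\section{Our Approach}
We measure stability by the error of the iterates themselves.

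\begin{definition}
The \textbf{worst-case error} is
\[
W_k=\sup\frac{f(x_k)-f(x^*)}{LR^2},
\]
where the supremum is over all dimensions, all convex $L$-smooth $f$ with a minimizer $x^*$, and all $x_{k_0}\ne x^*$. The \textbf{stability horizon} $\Kcvx$ is the first $k$ with $W_k>1$. Restricting $f$ to quadratics defines $W_k^{\mathrm{quad}}$ and $\Kquad$.
\end{definition}

Since $W_{k_0}=1/2$, the horizon is the first time at which the worst-case error has more than doubled. Requiring $f$ to be strongly convex does not change $W_k$. Indeed, we can replace $f$ by $(1-\theta)f+\frac{\theta L}2|\cdot-x^*|^2$ and let $\theta\to0$, since $x_k$ depends continuously on $\theta$.

\begin{proposition}
We may assume $L=R=1$, $x^*=0$ and $f(x^*)=0$. Writing $v_k=x_k-x_{k-1}$, the scheme then becomes $v_{k_0+1}=0$ and
\begin{equation}\label{eq:hb}
v_{k+1}=\beta_kv_k-s_k\nabla f(x_k),\qquad \beta_k=1-\frac{p+1}{k}\in(0,1),\qquad k>k_0.
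\end{equation}
In particular, $W_k$ depends only on $k$, $p$ and $\eta$.
\end{proposition}
\begin{proof}
Replace $f$ by $x\mapsto(f(x^*+Rx)-f(x^*))/(LR^2)$ and $C$ by $CL$. Then substitute $z_k=x_k+\frac kpv_{k+1}$ in the update for $z$.
\end{proof}

We use the following theorem of Taylor, Hendrickx and Glineur in both directions.

\begin{proposition}[{\cite[Theorem 4]{thg}}]\label{prop:interp}
Let $(y_i,g_i,G_i)$ be finitely many triples in $\R^d\times\R^d\times\R$. There is a convex $\Lambda$-smooth function $G$ with $G(y_i)=G_i$ and $\nabla G(y_i)=g_i$ if and only if
\begin{equation}\label{eq:interp}
G_i\ge G_j+\ip{g_j}{y_i-y_j}+\frac1{2\Lambda}|g_i-g_j|^2\qquad\text{for all }i,j.
\end{equation}
\end{proposition}

For upper bounds, we apply \eqref{eq:interp} to energy functions. For lower bounds, we prescribe a trajectory, read off its gradients from \eqref{eq:hb}, and verify \eqref{eq:interp}.

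Several ingredients have precedents. The energy for the early iterations is a discrete form of the one in \cite{wwj}, used as in \cite{gfj,sgd}. A mechanical energy corrected by a gradient-velocity term appears in \cite{hernanz}. Interpolating rotating trajectories goes back to \cite{gtd}, and growing mixtures of frequencies with adjustable function values appear in \cite{pt}. Our lower bound must also start the growing oscillation late, with as much energy as the upper bound permits at that time. We achieve this through a collision, and we use a continuous band of frequencies to handle the varying parameters.

\section{Explicit-Implicit Euler Method}

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $\rho=3-2\sqrt2$.
\begin{enumerate}[label=(\alph*)]
\item If $k\ge k_0$ and $\eta k^{p-1}\le p$, then every convex $L$-smooth $f$ satisfies
\[
|x_k-x^*|\le\sqrt2\,R,\qquad f(x_k)-f(x^*)\le\frac{k}{k-1}\cdot\frac{R^2}{C(\delta k)^p}.
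\]
\item For each $\varepsilon\in(0,\rho)$ there are $s_*,c_1,c_2>0$, depending only on $p$ and $\varepsilon$, such that
\[
\frac{c_1\,e^{(\rho-\varepsilon)S_k}}{1+\eta k^p}\ \le\ W_k\ \le\ \frac{c_2\,e^{(\rho+\varepsilon)S_k}}{1+\eta k^p}
\]
for all $\eta>0$ and $k\ge k_0$ with $s_k\le s_*$.
\item As $\eta\to0$,
\[
\Kcvx=(1+o(1))\left(\frac{(3+2\sqrt2)\log(1/\eta)}{\eta}\right)^{\frac1{p-1}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Outline]
Appendix~\ref{app:A} contains the complete proof.

\noindent\textbf{Step 1.} While $\eta k^{p-1}\le p$, a discrete version of the Lyapunov function of the ODE is nonincreasing. This gives (a).

\noindent\textbf{Step 2.} Afterwards, the energy
\[
f(x_k)+\frac{|v_{k+1}|^2}{2s_k}+(\sqrt2-1)\ip{\nabla f(x_k)}{v_{k+1}}
\]
grows by a factor of at most $1+\rho s_k+O(s_k^{3/2})$ per step. This gives the upper bound in (b).

\noindent\textbf{Step 3.} We construct an objective on which the iterate descends a shallow slope for order $\eta^{-1/(p-1)}$ steps and then strikes an oblique wall. The collision transfers a fixed fraction of its energy to oscillations with curvature near $\sqrt2-1$. For any $\gamma<\rho$, their energy then grows like $e^{\gamma S_k}$. This gives the lower bound in (b).

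\noindent\textbf{Step 4.} Balancing the decay against the growth gives (c).
\end{proof}

\begin{corollary}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item As $\eta\to0$, the rate $W_k=O(1/(\eta k^p))$ holds uniformly for $k_0\le k\le N(\eta)$ if and only if $\eta N(\eta)^{p-1}=O(1)$.
\item If $p=2$, then $W_k$ grows exponentially in $k$ for every $\eta>0$.
\item If $p>2$ and $\theta\in(0,1)$, there is $c>0$ such that $W_{\lfloor\theta\Klin\rfloor}\ge e^{c\Klin}$ for all small $\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $S_N$ is bounded, then $s_N\to0$ and the upper bound in Theorem~\ref{thm:main}(b) gives the rate. Otherwise, along a sequence $\eta\to0$ we can choose $k\le N$ with $S_k\to\infty$ and $s_k\to0$. The lower bound then gives $\eta k^pW_k\to\infty$. This proves (a).

For $\eta'\le\eta$, the scheme with parameter $\eta$ on $(\eta'/\eta)f$ is the scheme with parameter $\eta'$ on $f$. Hence $W_k(\eta)\ge(\eta'/\eta)W_k(\eta')$. Apply the lower bound with $\eta'=\min\{\eta,s_*\}$ for (b), and with $\eta'=\eta\min\{1,s_*/4\}$ for (c).
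\end{proof}

\section{Stability on Quadratic and Nearly Quadratic Objectives}
We next identify objectives on which the longer range of \cite{wz} is valid.

\begin{theorem}\label{thm:quad}
Let $p\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Let $f(x)=\frac12(x-x^*)^TA(x-x^*)$ with $0\preceq A\preceq LI$. For all $k\ge k_0$ with $s_k<4$,
\[
|x_k-x^*|\le cR,\qquad f(x_k)-f(x^*)\le\frac{cR^2}{C(\delta k)^p}.
\]
If $p>2$, then $c$ depends only on $p$. If $p=2$, it depends only on a positive lower bound for $4-\eta$.
\item If $p>2$, then $\Kquad=(1+o(1))\Klin$ as $\eta\to0$.
\item Let $f$ be convex and $L$-smooth. Suppose that, for some $A\succ0$ and $\nu\in(2/3,1]$,
\[
\nabla f(x)=A(x-x^*)+O(|x-x^*|^{1+\nu})\qquad\text{as }x\to x^*.
\]
There are $\delta_0,c>0$, depending on $f$, $x_{k_0}$, $C$ and $p$, such that $f(x_k)-f(x^*)\le c/(\delta k)^p$ whenever $\delta\le\delta_0$, $k\ge k_0$ and $C\|A\|p^2\delta^pk^{p-2}<4$.
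\end{enumerate}
\end{theorem}

Part (c) applies to every strongly convex $L$-smooth function of class $C^3$. It is consistent with Theorem~\ref{thm:main} because $\delta_0$ and $c$ depend on $f$.

\begin{proof}[Proof Outline]
Appendix~\ref{app:B} contains the complete proof.

\noindent\textbf{Step 1.} We bound the products of the update matrices in one eigendirection, up to the last index with $s_k<4$. This gives (a).

\noindent\textbf{Step 2.} A Wronskian identity shows that the solutions cannot stay bounded beyond $(1+o(1))\Klin$ for all curvatures at once. This gives (b).

\noindent\textbf{Step 3.} For (c), the ODE brings the iterate close to $x^*$. From there, the bound of Step 1 makes the nonlinear terms summable.
\end{proof}

\section{Discussion}
The naive discretization has two distinct instabilities. The linear one appears when $s_k$ reaches $4$. The nonlinear one is governed by the accumulated quantity $S_k\approx\sum_{j\le k}s_j$, and it appears much earlier. For example, take $p=3$, $C=1$, $L=10$ and $\delta=10^{-3}$. Then $\Klin\approx4.4\times10^7$, while the leading term in Theorem~\ref{thm:main}(c) is about $3.2\times10^4$.

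Our worst-case objectives depend on $\eta$ and $k$, and their dimension may grow with $k$. We have not determined the horizon in a fixed dimension or at a fixed condition number. We have also not determined the exact growth exponent when $s_k$ is of order one, or whether the exponent $2/3$ in Theorem~\ref{thm:quad}(c) is necessary.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:A}
We use the normalization of \eqref{eq:hb} and put $h_k=\sqrt{s_k}$. The sequence $s_k$ is nondecreasing. Let $\lambda=\sqrt2-1$, so that $\rho=\lambda^2=1-2\lambda$.

\subsection{The Early Iterations}
Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Proposition~\ref{prop:interp} gives
\begin{equation}\label{eq:basic}
\tfrac12|g_k|^2\le f_k\le\ip{g_k}{x_k}-\tfrac12|g_k|^2,\qquad
f_k-f_{k-1}\le\ip{g_k}{v_k}-\tfrac12|g_k-g_{k-1}|^2.
\end{equation}
Put $a_k=ks_k/p$. For $k>k_0$ we have $z_k=z_{k-1}-a_kg_k$ and $z_{k-1}=x_k+\frac{k-1-p}{p}v_k$. Expanding $|z_k|^2$ and using \eqref{eq:basic}, we obtain
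\[
\Phi_k:=\tfrac12|z_k|^2+\tfrac{k-1}{p}a_kf_k
\le\tfrac12|z_{k-1}|^2+\tfrac{k-1-p}{p}a_kf_{k-1}+\tfrac12a_k(a_k-1)|g_k|^2.
\]
By Bernoulli's inequality,
\[
\frac{a_{k-1}}{a_k}=\Big(1-\frac1k\Big)^{p-1}\ge1-\frac{p-1}{k}\ge\frac{k-1-p}{k-2}.
\]
Thus $\Phi_k\le\Phi_{k-1}$ when $a_k\le1$. Also $\Phi_{k_0}\le1$ when $a_{k_0}\le1$, because $f_{k_0}\le1/2$ and $k_0-1\le p$. Each $x_{k+1}$ is a convex combination of $x_k$ and $z_k$. Therefore, whenever $ks_k\le p$,
\begin{equation}\label{eq:early}
|x_k|,\ |x_{k+1}|\le\sqrt2,\qquad |v_{k+1}|\le\frac{2\sqrt2\,p}{k},\qquad f_k\le\frac{p^2}{k(k-1)s_k}.
\end{equation}
This proves (a). It also gives $W_k\le\min\{1,2p^2/(\eta k^p)\}$, which is the upper bound in (b) on this range.

\subsection{The Upper Bound on the Growth}
Define
\[
P_k=f_k+\frac{|v_{k+1}|^2}{2s_k},\qquad E_k=P_k+\lambda\ip{g_k}{v_{k+1}}.
\]
By \eqref{eq:basic}, $|E_k-P_k|\le\lambda h_kP_k$. Suppose that $k>k_0$, $ks_k>p$ and $s_k\le1$. Then $1-\beta_k\le\frac32s_k$. From \eqref{eq:hb},
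\[
\frac{|v_{k+1}|^2}{2s_k}\le\frac{|v_k|^2}{2s_{k-1}}-\beta_k\ip{g_k}{v_k}+\frac{s_k}2|g_k|^2,\qquad
\ip{g_k}{v_{k+1}}=\beta_k\ip{g_k}{v_k}-s_k|g_k|^2.
\]
Put $d_k=g_k-g_{k-1}$. Combining these relations with the last inequality of \eqref{eq:basic} gives
\begin{align*}
E_k-E_{k-1}&\le\lambda\ip{d_k}{v_k}-\tfrac12|d_k|^2+(\tfrac12-\lambda)s_k|g_k|^2+(1-\lambda)(1-\beta_k)\ip{g_k}{v_k}\\
&\le\tfrac\rho2\big(|v_k|^2+s_k|g_k|^2\big)+s_k|g_k||v_k|.
\end{align*}
Since $|v_k|^2\le2s_kP_{k-1}$ and $|g_k|\le|g_{k-1}|+|v_k|$, we have $\frac12|g_k|^2\le f_{k-1}+O(h_k)P_{k-1}$. The right side above is therefore at most $(\rho s_k+O(s_k^{3/2}))P_{k-1}$, and
\begin{equation}\label{eq:growth}
E_k\le\big(1+\rho s_k+O(s_k^{3/2})\big)E_{k-1}
\end{equation}
with an absolute implied constant.

Now let $s_k\le s_*$ and $ks_k>p$, and let $k_1$ be the last index with $k_1s_{k_1}\le p$. For small $s_*$ we have $k_1\ge k_0$. By \eqref{eq:early}, $P_{k_1}=O(1/(\eta k_1^p))$. Iterating \eqref{eq:growth} and using $\sum_{j\le k}s_j\le S_k+s_k$, we get, for $s_*$ small enough,
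\[
f_k\le P_k=O\left(\frac{e^{(\rho+\varepsilon/2)S_k}}{\eta k_1^p}\right).
\]
By maximality of $k_1$, the number $S_{k_1}$ is bounded below in terms of $p$. Hence $(k/k_1)^p=(S_k/S_{k_1})^{p/(p-1)}=O(e^{\varepsilon S_k/2})$. Since $\eta k^p\ge1$, the upper bound in (b) follows.

\subsection{Descending a Constant Slope}
For $\vartheta>0$, define $\psi_\vartheta:\R\to\R$ by $\psi_\vartheta(0)=0$ and $\psi_\vartheta'(w)=-\min\{\vartheta,\frac12(-w)_+\}$. This function is convex and $\frac12$-smooth. It vanishes for $w\ge0$ and equals $\vartheta|w|-\vartheta^2$ for $w\le-2\vartheta$.

While the iterates stay in the latter region, $v_k=\vartheta b_k$, where $b_{k_0+1}=0$ and
\begin{equation}\label{eq:b}
b_{k+1}-b_k=s_k-\frac{p+1}{k}b_k.
\end{equation}
Induction gives $0\le b_k\le ks_k/(p+1)$, so $b_k$ is nondecreasing.

Given $N\ge k_0$, start at $-1$ and take $\vartheta=1/(4+4\eta N^p)$. Up to index $N$, the iterate moves at most $\vartheta N^2s_N\le1/4$. It therefore stays in $w\le-3/4\le-2\vartheta$, where $\psi_\vartheta\ge\vartheta/2$. Thus
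\begin{equation}\label{eq:slope}
W_N\ge\frac1{8(1+\eta N^p)}.
\end{equation}

The next three subsections prove the following stronger bound.

\begin{proposition}\label{prop:lower}
For each $\gamma\in(0,\rho)$ there are $\Gamma,s_*,c>0$, depending only on $p$ and $\gamma$, with the following property. If $k_0<m<N$, $ms_m\ge\Gamma$, $s_N\le s_*$ and $\sum_{m<k\le N}s_k\ge2$, then
\begin{equation}\label{eq:lower}
W_N\ge\frac{c}{m^2s_m}\exp\Big(\gamma\sum_{m<k\le N}s_k\Big).
\end{equation}
\end{proposition}

\subsection{A Collision in Continuous Time}
Put $\kappa_0=\lambda(1-\lambda)/2$. Since $\lambda(1-\lambda)/(1+\lambda)=\rho$, we have $\rho(\lambda-\kappa_0)=\kappa_0\lambda$. We can therefore fix $0<q<\kappa<\kappa_0$ with $\gamma(\lambda-q)<\kappa\lambda$. Next fix $\mu\in(0,1/20)$ so small that, with $\Lambda=1-6\mu$,
\begin{equation}\label{eq:params}
\tfrac12(a-a^2/\Lambda)\ge\kappa\quad\text{and}\quad 0<\gamma(a-q)<\kappa a
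\qquad\text{for all }a\in[\lambda-\mu,\lambda+\mu].
\end{equation}

Let $\mathcal H$ be the real $L^2$ space on $[\sqrt{\lambda-\mu},\sqrt{\lambda+\mu}]$ with normalized Lebesgue measure, which we denote by $d\omega$. Let $\mathbf 1$ be the constant function $1$, and let $H$ be multiplication by $\omega^2$. We will pass to a finite-dimensional subspace at the end. On $\R^2\times\mathcal H$, define
\[
F_0(w_1,w_2,u)=\tfrac\mu2\big(w_1+2w_2+\ip{\mathbf 1}{u}\big)_+^2+\tfrac12\ip{Hu}{u}.
\]
We call the first term the wall. It is convex and $6\mu$-smooth. Let $X=(X_1,X_2,Y)$ solve
\[
X''=-\nabla F_0(X),\qquad X(0)=0,\qquad X'(0)=(1,0,0).
\]
By conservation of energy, $X'$, $X''$ and $Y$ are bounded, and so $X''$ is Lipschitz. Put $\xi=X_1+2X_2$ and $\zeta=(\xi+\ip{\mathbf 1}{Y})_+$.

\begin{lemma}\label{lem:collision}
We have $X_1'\ge3/5$ for all $\tau\ge0$. There is $T_0$ such that, on $[T_0,\infty)$, $\zeta=0$ and $\xi'$ is a negative constant. There are also $M>0$ and $a\in[\lambda-\mu,\lambda+\mu]$ such that the following hold as $\tau\to\infty$, with $0\le\tau'\le\tau$.
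\begin{enumerate}[label=(\roman*)]
\item $|Y(\tau)|^2\to M$ and $|Y'(\tau)|^2\to aM$.
\item If $\tau-\tau'\to\ell\in(0,\infty)$, then $|Y(\tau)-Y(\tau')|$ has a positive limit.
\item If $\tau-\tau'\to\infty$, then $\ip{Y(\tau)}{Y(\tau')}\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J(\tau)=\mu\int_0^\tau\zeta$, a nondecreasing function. Then $X_1'=1-J$, $X_2'=-2J$ and $\xi'=1-5J$. Conservation of energy gives $(1-J)^2+4J^2\le1$, so $J\le2/5$. Thus $X_1'\ge3/5$ and $\zeta$ is integrable. Variation of constants gives
\[
Y(\tau)(\omega)=-\mu\int_0^\tau\frac{\sin\omega(\tau-t)}{\omega}\,\zeta(t)\,dt.
\]
By the Riemann-Lebesgue lemma and dominated convergence, $\ip{\mathbf 1}{Y(\tau)}\to0$.

If $J\le1/5$ for all time, then $\xi$ is nondecreasing and positive for $\tau>0$. This forces $\liminf\zeta>0$, contradicting integrability. Hence $J$ eventually exceeds $1/5$, so $\xi\to-\infty$ and $\zeta$ vanishes after some time $T_0$.

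For $\tau\ge T_0$ we have $Y(\tau)=\operatorname{Re}(e^{i\omega\tau}\chi)$, where $\chi(\omega)=\frac{i\mu}{\omega}\int_0^{T_0}e^{-i\omega t}\zeta(t)\,dt$. The integral is an entire function of $\omega$ that is positive at $0$. So $M:=\frac12\int|\chi|^2d\omega>0$. For $\tau,\tau'\ge T_0$,
\[
\ip{Y(\tau)}{Y(\tau')}=\frac12\int|\chi|^2\cos\omega(\tau-\tau')\,d\omega+\frac12\operatorname{Re}\int\chi^2e^{i\omega(\tau+\tau')}d\omega.
\]
The same formula holds for $Y'$ with $i\omega\chi$ in place of $\chi$. The Riemann-Lebesgue lemma now gives (i), with $aM=\frac12\int\omega^2|\chi|^2d\omega$. It gives (ii), with squared limit $\int|\chi|^2(1-\cos\omega\ell)\,d\omega>0$, and it gives (iii) for $\tau'\ge T_0$. For $\tau'\le T_0$, part (iii) holds because $Y(\tau)\to0$ weakly and $Y([0,T_0])$ is compact.
\end{proof}

\subsection{The Growing Trajectory}
Consider any sequence of triples $(\eta,m,N)$ with
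\[
ms_m\to\infty,\qquad s_N\to0,\qquad \sum_{m<k\le N}s_k\ge2.
\]
To prove Proposition~\ref{prop:lower}, it suffices to show that \eqref{eq:lower} eventually holds along every such sequence, with $c$ depending only on $\gamma$. All limits below are taken along the sequence, and all error terms are uniform in $k$ over the stated ranges. For $m\le k\le N+1$, put
\[
\tau_k=\sum_{m<j\le k}h_j,\qquad \sigma_k=\sum_{m<j\le k}s_j.
\]
Since $ks_k\ge ms_m\to\infty$, we have
\begin{equation}\label{eq:slow}
h_k=o(1),\qquad\beta_k=1+o(s_k),\qquad h_{k+1}/h_k=1+o(s_k).
\end{equation}

\paragraph{The descent.} Eventually $b_m\ge2$. Otherwise, monotonicity and \eqref{eq:b} would give $b_m\ge\sum_{m/2\le k<m}(s_k-2(p+1)/k)$, which tends to infinity. Set $\vartheta=h_m/b_m$. On $\psi_\vartheta$, the sequence
\[
w_{1,k}=-\vartheta\sum_{k<j\le m}b_j,\qquad k_0\le k\le m,
\]
is a trajectory from rest, because $w_{1,k}\le-2\vartheta$ for $k<m$. It reaches $0$ at index $m$, its last increment is $h_m$, and
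\begin{equation}\label{eq:radius}
|w_{1,k_0}|\le mh_m.
\end{equation}

\paragraph{The collision.} Let $n$ be the first index with $\tau_n\ge\sqrt{\log(1/s_m)}$, using the same formula for $\tau_k$ at all $k\ge m$. Then $n-m=o(1/s_m)=o(m)$. Hence $s_n/s_m\to1$ and $\sigma_n\to0$, and in particular $n<N$ eventually.

Run \eqref{eq:hb} on $F_0$ from $x_m=0$, $v_m=(h_m,0,0)$ until index $n$. By \eqref{eq:slow}, the scaled velocity $\pi_k=v_k/h_k$ satisfies
\[
\pi_{k+1}=(1+o(s_k))\pi_k-(1+o(s_k))h_{k+1}\nabla F_0(x_k),\qquad x_{k+1}=x_k+h_{k+1}\pi_{k+1}.
\]
Let $e_k=|x_k-X(\tau_k)|+|\pi_k-X'(\tau_k)|$. Since $\nabla F_0$ and $X''$ are Lipschitz and $X',X''$ are bounded, $e_{k+1}\le(1+O(h_{k+1}))e_k+O(h_{k+1}^2)$. As $e_m=0$,
\begin{equation}\label{eq:track}
\max_{m\le k\le n}e_k\le h_n\exp(O(\tau_n))=o(1).
\end{equation}
By Lemma~\ref{lem:collision}, the increments of $w_1$ stay positive up to index $n$. Moreover, at index $n$ the quantity $w_1+2w_2$ tends to $-\infty$ and its last increment is negative.

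\paragraph{The continuation.} For $m\le k\le n$, let $u_k$ be the $\mathcal H$-component of $x_k$. Let $U$ solve $U''=-HU$ with $U(\tau_{n-1})=u_{n-1}$ and $U(\tau_n)=u_n$. Explicitly,
\[
U'(\tau_n)=\frac{\omega\,(u_n\cos\omega h_n-u_{n-1})}{\sin\omega h_n}=\frac{u_n-u_{n-1}}{h_n}+O(h_n).
\]
Eventually $\tau_{n-1}\ge T_0$. Then $U-Y$ solves the same linear equation on $[\tau_{n-1},\infty)$, and its conserved energy is $o(1)$ by \eqref{eq:track}. So $U-Y$ and $U'-Y'$ are uniformly $o(1)$ there, and each derivative of $U$ is $O(1)$. Define $u_k=U(\tau_k)$ for $k>n$. For all $m<k\le N+1$,
\begin{equation}\label{eq:u}
u_k=Y(\tau_k)+o(1),\qquad u_k-u_{k-1}=h_k\big(Y'(\tau_k)+o(1)\big),
\end{equation}
and $u_m=Y(0)=0$.

\paragraph{The amplification.} Fix a smooth function $\alpha$ on $[0,\infty)$ with $\alpha=0$ on $[0,1]$, $0\le\alpha'\le\gamma/2$ everywhere, and $\alpha'=\gamma/2$ on $[2,\infty)$. Put $B=\sinh\alpha$ and $D=\cosh\alpha$. Then
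\begin{equation}\label{eq:B}
1+B^2=D^2,\qquad |B'|+|B''|+|D'|=O(D),\qquad 0\le2BB'\le\gamma D^2.
\end{equation}
Write $B_k$, $B_k'$ and $D_k$ for the values at $\sigma_k$. For $k\le n$ we have $B_k=B_k'=0$. Let $H$ act on both components of $\mathcal H^2$, and write $(\mathcal Ly)_k=y_{k+1}-y_k-\beta_k(y_k-y_{k-1})$. Set $y_k=(u_k,B_ku_k)\in\mathcal H^2$. For $m\le k\le N$, we prescribe gradients and values by
\begin{equation}\label{eq:data}
g_k=\begin{cases}Hy_k,&k<n,\\-(\mathcal Ly)_k/s_k,&k\ge n,\end{cases}
\qquad G_k=\tfrac12\ip{Hy_k}{y_k}-qMB_k^2.
\end{equation}
We claim that the residual $r_k=g_k-Hy_k$ satisfies
\begin{equation}\label{eq:r}
r_k=\big(0,\,-2h_kB_k'Y'(\tau_k)\big)+o(h_kD_k).
\end{equation}
This is immediate for $k<n$. For $k\ge n$, Taylor expansion of $U$ at $\tau_k$ and \eqref{eq:slow} give
\begin{align*}
(\mathcal Lu)_k&=(h_{k+1}-\beta_kh_k)U'+\tfrac12(h_{k+1}^2+\beta_kh_k^2)U''+\tfrac16(h_{k+1}^3-\beta_kh_k^3)U'''+O(h_k^4)\\
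&=-s_kHu_k+o(h_k^3).
\end{align*}
Both $B_{k+1}-B_k$ and $\beta_k(B_k-B_{k-1})$ equal $s_kB_k'+O(s_k^2D_k)$. Hence, by \eqref{eq:u},
\begin{align*}
(\mathcal L(Bu))_k&=B_k(\mathcal Lu)_k+(B_{k+1}-B_k)u_{k+1}-\beta_k(B_k-B_{k-1})u_{k-1}\\
&=-s_kB_kHu_k+2s_kh_kB_k'Y'(\tau_k)+o(h_k^3D_k).
\end{align*}
Dividing by $-s_k$ proves \eqref{eq:r}.

\subsection{Realizing the Trajectory by a Convex Function}

\begin{lemma}\label{lem:realize}
Eventually, the triples $(y_k,g_k,G_k)$, $m\le k\le N$, satisfy \eqref{eq:interp}.
\end{lemma}
\begin{proof}
For $j<i$, write $\Delta y=y_i-y_j$, and similarly for other sequences. The trapezoidal rule is exact for the gradient of a quadratic, so
\[
T:=G_i-G_j-\tfrac12\ip{g_i+g_j}{\Delta y}=-qM(B_i^2-B_j^2)-\tfrac12\ip{r_i+r_j}{\Delta y}.
\]
The inequalities \eqref{eq:interp} for $(i,j)$ and $(j,i)$ are together equivalent to
\begin{equation}\label{eq:sym}
|T|\le\tfrac12\ip{\Delta g}{\Delta y}-\tfrac1{2\Lambda}|\Delta g|^2.
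\end{equation}
By \eqref{eq:params}, the right side is at least $\kappa|\Delta y|^2-O(|\Delta r||\Delta y|+|\Delta r|^2)$. If $i<n$, then $T=0$ and $\Delta r=0$, so \eqref{eq:sym} holds.

Suppose that, along a subsequence, \eqref{eq:sym} fails for some pair with $i\ge n$. Then $\tau_i\to\infty$. Passing to a further subsequence, we may assume that $\theta=\tau_i-\tau_j$ converges in $[0,\infty]$. We obtain a contradiction by showing that $\Delta y\ne0$ and
\begin{equation}\label{eq:goal}
|\Delta r|=o(|\Delta y|),\qquad \limsup\frac{|T|}{|\Delta y|^2}<\kappa.
\end{equation}

When $\theta$ is bounded, $\sigma_i-\sigma_j\le h_i\theta\to0$. By \eqref{eq:slow}, $h_j/h_i\to1$, and so $\sigma_i-\sigma_j=(1+o(1))h_i\theta$. By \eqref{eq:B}, each of $B$, $B'$ and $D$ then varies by $O(h_i\theta D_i)$ on $[\sigma_j,\sigma_i]$. We use these facts in the first two cases.

\emph{Case 1: $\theta\to0$.} Put $V=Y'(\tau_i)$, so that $|V|^2\to aM$. Summing the increments in \eqref{eq:u} gives $\Delta u=\theta(V+o(1))$. Therefore
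\[
\Delta y=\theta\big[(V,B_iV)+o(D_i)\big],\qquad |\Delta y|^2=(aM+o(1))\theta^2D_i^2.
\]
By \eqref{eq:r}, both $r_i$ and $r_j$ equal $(0,-2h_iB_i'V)+o(h_iD_i)$. Since $\theta\ge h_i$, we get $|\Delta r|=o(|\Delta y|)$. Also $B_i^2-B_j^2=h_i\theta\,(2B_iB_i'+o(D_i^2))$, so
\[
T=h_i\theta\big[2B_iB_i'(a-q)M+o(D_i^2)\big].
\]
Using $h_i\le\theta$, \eqref{eq:B} and \eqref{eq:params}, we find $\limsup|T|/|\Delta y|^2\le\gamma(a-q)/a<\kappa$.

\emph{Case 2: $\theta\to\ell\in(0,\infty)$.} Here $\Delta y=(\Delta u,B_i\Delta u)+o(D_i)$. By \eqref{eq:u} and Lemma~\ref{lem:collision}(ii), $|\Delta y|/D_i$ has a positive limit. Meanwhile $r_i,r_j=o(D_i)$ and $B_i^2-B_j^2=o(D_i^2)$. Thus $T=o(|\Delta y|^2)$, and \eqref{eq:goal} holds.

\emph{Case 3: $\theta\to\infty$.} Since $0\le B_j\le B_i$, Lemma~\ref{lem:collision}(iii) gives $\ip{y_i}{y_j}=(1+B_iB_j)\ip{u_i}{u_j}=o(D_i^2)$. Thus $|\Delta y|^2\ge(M+o(1))D_i^2$. Again $r_i,r_j=o(D_i)$, and $|\Delta y|=O(D_i)$. Hence $|T|\le(qM+o(1))D_i^2$, and \eqref{eq:goal} follows from $q<\kappa$.
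\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mathcal V\subset\mathcal H^2$ be the finite-dimensional span of $(\mathbf 1,0)$ and all the vectors $y_k,g_k$. By Lemma~\ref{lem:realize} and Proposition~\ref{prop:interp}, a convex $\Lambda$-smooth function $G$ on $\mathcal V$ interpolates the data. The triple at $k=m$ is $(0,0,0)$, so $G\ge G(0)=0$. On $\R^2\times\mathcal V$, define
\[
f(w_1,w_2,y)=\psi_\vartheta(w_1)+G(y)+\tfrac\mu2\big(w_1+2w_2+\ip{(\mathbf 1,0)}{y}\big)_+^2.
\]
The first two terms involve separate variables, and $\Lambda\ge1/2$, so their sum is $\Lambda$-smooth. Hence $f$ is convex and $1$-smooth, with minimum $f(0)=0$.

Start from rest at $(w_{1,k_0},0,0)$. We check the three stages by induction on $k$.
\begin{itemize}
\item For $k<m$, only $\psi_\vartheta$ contributes to the gradient. The iterate follows the descent.
\item For $m\le k<n$, we have $w_1\ge0$ and $\nabla G(y_k)=Hy_k$. The iterate follows the collision on $F_0$.
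\item For $n\le k\le N$, neither $\psi_\vartheta$ nor the wall contributes. Indeed, the increments of $w_1$ and $w_2$ are then multiplied by $\beta_k>0$ at each step. So $w_1$ keeps increasing, and $w_1+2w_2$ stays at or below its value at index $n$. That value tends to $-\infty$, while $\ip{(\mathbf 1,0)}{y_k}=\ip{\mathbf 1}{u_k}=O(1)$. By \eqref{eq:data}, the $\mathcal V$-component follows $y_k$.
\end{itemize}
Finally, $g_N=Hy_N+o(D_N)$, $|y_N|^2=(M+o(1))D_N^2$, and $D_N^2\ge\frac14e^{\gamma(\sigma_N-2)}$. Therefore, eventually,
\[
f(x_N)\ge G(y_N)\ge\tfrac12|g_N|^2\ge c\,e^{\gamma\sigma_N},
\]
where $c>0$ depends only on $\gamma$. By \eqref{eq:radius}, the squared initial distance is at most $m^2s_m$. This proves \eqref{eq:lower}.
\end{proof}

\subsection{Locating the Horizon}
Apply Proposition~\ref{prop:lower} with $\gamma=\rho-\varepsilon$, and decrease $s_*$ so that $k_0s_*<\Gamma$. Let $N\ge k_0$ satisfy $s_N\le s_*$, and let $m$ be the least positive integer with $ms_m\ge\Gamma$. Then $m>k_0$, and minimality gives $S_m\le2^{p-1}\Gamma$.

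If $S_N<S_m+2$, the lower bound in (b) follows from \eqref{eq:slope}. Otherwise $N>m$ and $\sum_{m<k\le N}s_k\ge S_N-S_m\ge2$. The lower bound then follows from \eqref{eq:lower}, since $m^2s_m\le\eta N^p$. This completes (b).

For (c), put $K=(\log(1/\eta)/(\rho\eta))^{1/(p-1)}$, and note that $1/\rho=3+2\sqrt2$. For $k=O(K)$ we have $s_k\to0$, so (b) applies with any fixed $\varepsilon$.

Fix $\theta<1$ and let $k\le\theta K$. If $ks_k\le p$, then $W_k\le1$ by \eqref{eq:early}. Otherwise $\eta k^p\ge\eta^{-1/(p-1)}$, and
\[
W_k\le c_2\,\eta^{\frac{1-(1+\varepsilon/\rho)\theta^{p-1}}{p-1}},
\]
which tends to $0$ if $\varepsilon$ is small. Now fix $\theta>1$ and let $k=\lfloor\theta K\rfloor$. Then $\eta k^p=\eta^{-1/(p-1)+o(1)}$, and
\[
W_k\ge\eta^{\frac{1-(1-\varepsilon/\rho)\theta^{p-1}}{p-1}+o(1)},
\]
which tends to infinity if $\varepsilon$ is small. Hence $\Kcvx/K\to1$. \qed

\section{Proof of Theorem~\ref{thm:quad}}\label{app:B}

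\subsection{A Bound in One Eigendirection}
In an eigendirection of curvature $\ell>0$, equation \eqref{eq:hb} becomes
\begin{equation}\label{eq:scalar}
\xi_{k+1}=(1+\beta_k-a_k)\xi_k-\beta_k\xi_{k-1},\qquad a_k:=\ell s_k.
\end{equation}
Put $n_k=|\xi_k|+|\xi_k-\xi_{k-1}|/\sqrt{a_k}$.

\begin{lemma}\label{lem:scalar}
If $k_0<j\le k$, $j^2a_j\ge1$ and $a_k<4$, then every solution of \eqref{eq:scalar} satisfies
\[
n_k\le c\,(j/k)^{3p/4}\,(4-a_k+1/k)^{-1/2}\,n_j.
\]
For $p>2$, the constant $c$ depends only on $p$. For $p=2$, it depends only on a positive lower bound for $4-\ell\eta$.
\end{lemma}
\begin{proof}
When $a_i\le4$, the recurrence gives $n_{i+1}\le7n_i$. We may therefore discard a bounded number of steps, and in particular assume that $j$ exceeds any fixed constant.

\noindent\textbf{Step 1.} Suppose that $a_k\le\bar a$ for a fixed $\bar a<4$. In this step, put
\[
h_i=\sqrt{a_i},\qquad \phi_i=i^{3p/4}\xi_i,\qquad \pi_i=\frac{\phi_i-\phi_{i-1}}{h_i},\qquad \omega_i=\Big(1+\frac1i\Big)^{3p/4}.
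\]
Then $\phi_{i+1}=\omega_i(1+\beta_i-a_i)\phi_i-\beta_i\omega_i\omega_{i-1}\phi_{i-1}$. Each of the numbers $\beta_i\omega_i\omega_{i-1}$, $\omega_i(1+\beta_i)-1$ and $h_{i+1}/h_i$ equals $1+\frac{p-2}{2i}+O(i^{-2})$. It follows that $(\phi_{i+1},\pi_{i+1})$ is the image of $(\phi_i,\pi_i)$ under the map
\[
\pi^+=\pi-\omega_ih_i\phi,\qquad \phi^+=\phi+h_i\pi^+,
\]
up to an error $O(e_i)(|\phi_i|+|\pi_i|)$, where $e_i=h_{i+1}-h_i+1/(i^2h_i)$.

This map preserves the quadratic form $\pi^2-\omega_ih_i\phi\pi+\omega_i\phi^2$. For large $i$ the form is uniformly positive definite, because $\omega_ih_i^2$ stays below a constant less than $4$. Its coefficients change by $O(e_i)$ from $i$ to $i+1$. Its value along the solution therefore grows by a factor of at most $1+O(e_i)$ per step. Since $\sum_{j\le i<k}e_i\le2+2/(jh_j)\le4$, the total growth is bounded. As $ih_i\ge1$, the quantity $|\phi_i|+|\pi_i|$ is comparable to $i^{3p/4}n_i$. Thus $n_k\le c(j/k)^{3p/4}n_j$. This settles $p=2$.

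\noindent\textbf{Step 2.} Suppose that $p>2$ and $a_j\ge2$. Let $K$ be the real number with $\ell\eta K^{p-2}=4$. For $j\le i\le k$ we have $i\asymp K$ and $4-a_i\asymp(K-i)/K$, with constants depending only on $p$. Define
\[
Q_i(x,y)=x^2+(a_i-1-\beta_i)xy+\beta_iy^2.
\]
Direct substitution gives $Q_i(\xi_{i+1},\xi_i)=\beta_iQ_i(\xi_i,\xi_{i-1})$. The middle coefficient is nonnegative, so
\[
Q_i(x,y)\ge\tfrac12\Big(4-a_i-\frac{3(p+1)}i\Big)(x^2+y^2)\ge c'\Big(4-a_i+\frac1i\Big)(x^2+y^2)
\]
for $i\le K-c''$, where $c',c''>0$ depend only on $p$. Moreover,
\[
Q_{i+1}(x,y)-Q_i(x,y)=(a_{i+1}-a_i)xy+O(K^{-2})(x^2+y^2).
\]
For $i\le K-c''$, the last term is $O(1/K)Q_i(x,y)$. The first term is nonpositive if $xy\le0$. If $xy>0$, it is $O(1/K)Q_i(x,y)$, since then $Q_i(x,y)\ge\beta_i(x^2+y^2)$. Thus $Q_{i+1}\le(1+O(1/K))Q_i$ on this range.

There are at most $K$ steps, so $n_k\le c(4-a_k+1/k)^{-1/2}n_j$ for $k\le K-c''$. Only boundedly many steps remain before $K$, and on them $4-a_i+1/i\asymp1/K$. The bound therefore extends to all $k<K$. Since $j\asymp k$, this is the claim.

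For general $j,k$ with $p>2$, use Step 1 while $a_i\le2$, take one further step, and use Step 2 afterwards.
\end{proof}

We will also use the following inequality, which is checked separately for $a\le3$ and $a>3$:
\begin{equation}\label{eq:edge}
k\sqrt a\,(4-a+1/k)\ge1\qquad\text{if }k^2a\ge1\text{ and }a<4.
\end{equation}

\subsection{The Rate on Quadratics}
Diagonalize $A$. Directions with $\ell=0$ do not move and contribute nothing to $f$. In the other directions, normalize $\xi_{k_0}=\xi_{k_0+1}=1$. It suffices to bound $\xi_k^2$ and $k^2a_k\xi_k^2$ by a constant, since $\ell\xi_k^2=k^2a_k\xi_k^2/(\eta k^p)$.

This is clear for $k=k_0$. Let $j$ be the first index greater than $k_0$ with $j^2a_j\ge1$. Apply \eqref{eq:early} to the function $\xi^2/2$, with $\ell\eta$ in place of $\eta$. It gives both bounds for $k_0<k<j$, and it gives $n_j=O(1)$ if $j>k_0+1$. If $j=k_0+1$, then $n_j=1$.

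Now let $k\ge j$ and $s_k<4$. Then $j^2a_j=O(1)$, either by minimality of $j$ or because $j=k_0+1$ and $a_j<4$. Since $(j/k)^p=j^2a_j/(k^2a_k)$, Lemma~\ref{lem:scalar} and \eqref{eq:edge} give
\[
\xi_k^2\le\frac{c}{(k^2a_k)^{3/2}(4-a_k+1/k)}\le\frac{c}{k^2a_k}\le c.
\]
Summing over the eigendirections proves (a).

\subsection{Sharpness of the Quadratic Horizon}
Write $K=\Klin$. If $ks_k\le p$, then $W_k^{\mathrm{quad}}\le1$ by \eqref{eq:early}. If $ks_k>p$ and $k<K$, part (a) gives $W_k^{\mathrm{quad}}=O(\eta^{1/(p-1)})$. Thus $\Kquad\ge K$ for small $\eta$.

Conversely, fix $\varepsilon>0$ and suppose that $\Kquad>(1+3\varepsilon)K$ along a sequence $\eta\to0$. The solution of \eqref{eq:scalar} with $\xi_{k_0}=\xi_{k_0+1}=1$ is a polynomial $\xi_k(\ell)$ of degree at most $k$. For $k\le(1+3\varepsilon)K$, we have $|\xi_k(\ell)|\le2$ on $[1/2,1]$. Markov's inequality for polynomials then gives $|\xi_k'(1)|\le8k^2$. From now on, evaluate at $\ell=1$.

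There is $c>0$ such that $s_k\ge4+c$ for $k\ge(1+\varepsilon)K$. For these $k$, equation \eqref{eq:scalar} gives
\[
|\xi_k|\le\frac2{2+c}\max\{|\xi_{k-1}|,|\xi_{k+1}|\}.
\]
Iterating this $\varepsilon K-O(1)$ times shows that $\xi_k$ and $\xi_{k+1}$ are exponentially small in $K$ at $k=\lfloor(1+2\varepsilon)K\rfloor$. Hence so is $\mathcal W_k=\xi_{k+1}\xi_k'-\xi_{k+1}'\xi_k$.

On the other hand, differentiating \eqref{eq:scalar} in $\ell$ gives $\mathcal W_k=\beta_k\mathcal W_{k-1}+s_k\xi_k^2$, with $\mathcal W_{k_0}=0$. Therefore
\[
\mathcal W_k\ge\eta\prod_{i=k_0+2}^k\beta_i\ge c'\eta\,k^{-(p+1)}.
\]
Since $\eta=4K^{2-p}$, this is only polynomially small in $K$. The contradiction proves (b).

\subsection{Generalizing to Nearly Quadratic Objectives}
Translate so that $x^*=0$ and $f(0)=0$. Rescale $f$ and $C$ so that $\|A\|=1$. In this subsection $s_k$ denotes $C\|A\|p^2\delta^pk^{p-2}$, so \eqref{eq:hb} still holds. Constants may depend on $f$, $x_{k_0}$, $C$ and $p$. Since $\nabla f$ is Lipschitz, the remainder $r(x)=\nabla f(x)-Ax$ satisfies $|r(x)|\le c|x|^{1+\nu}$ for all $x$. Fix $b\in(1/\nu,3/2)$, which is possible because $\nu>2/3$.

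\noindent\textbf{Step 1.} Put $h_k=\sqrt{s_k}$, $\pi_k=v_k/h_k$ and $\tau_k=\frac2pkh_k$. Thus $\tau_k^2$ is a fixed multiple of $(\delta k)^p$. We have $\tau_{k+1}-\tau_k=h_k(1+O(1/k))$ and
\[
\pi_{k+1}=\Big(1-\frac{3h_k}{\tau_k}+O(k^{-2})\Big)\pi_k-h_k\big(1+O(1/k)\big)\nabla f(x_k),\qquad x_{k+1}=x_k+h_{k+1}\pi_{k+1}.
\]
On a fixed interval $0<T_0\le\tau_k\le T_1$, both $h_k$ and $1/k$ are of order $\delta$. There this is a one-step scheme with local error $O(\delta^2)$ for
\begin{equation}\label{eq:limit}
X''+\frac3\tau X'+\nabla f(X)=0.
\end{equation}
By the discrete Gronwall inequality, its global error tends to zero, uniformly over bounded initial states. Also $ks_k\to0$ on every bounded range of $\tau_k$. So \eqref{eq:early} gives the desired rate on such a range. It also gives $f(x_k)+\frac12|\pi_k|^2\le cT_0^{-2}$ at the first index with $\tau_k\ge T_0$, once $\delta$ is small, with $c$ independent of $T_0$.

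Along \eqref{eq:limit}, the energy $P=f(X)+\frac12|X'|^2$ is nonincreasing, and $V=P+\frac3{2\tau}\ip{X}{X'}$ satisfies
\[
V'=-\frac3{2\tau}\big(|X'|^2+\ip{X}{\nabla f(X)}\big)-\frac6{\tau^2}\ip{X}{X'}.
\]
As $f(x)\to0$, we have $x\to0$, $|x|^2=O(f(x))$ and $\ip{x}{\nabla f(x)}=(2+o(1))f(x)$. We can therefore fix $T_0$ so large that every solution with $P(T_0)\le cT_0^{-2}$ satisfies $P/2\le V\le2P$ and $V'\le-2bV/\tau$ for $\tau\ge T_0$. These solutions obey $|X|+|X'|=O(\tau^{-b})$ uniformly.

Consequently, there is $c_0$ such that, for each fixed $T_1>T_0$ and all sufficiently small $\delta$, the first index $j$ with $\tau_j\ge T_1$ satisfies
\[
|x_j|+|\pi_j|\le\varepsilon_1:=c_0\tau_j^{-b}.
\]

\noindent\textbf{Step 2.} Take $T_1$ large enough that Lemma~\ref{lem:scalar} applies from index $j$ in every eigendirection of $A$. If $p=2$, also take $\delta$ small enough that $s_k\le2$. Put $\Delta_k=4-s_k+1/k$. The remainder at step $i$ adds $-s_ir(x_i)$ to $x_{i+1}$ and $v_{i+1}$. It thus changes $(x_{i+1},\pi_{i+1})$ by $O(h_i|x_i|^{1+\nu})$. For $k\ge j$ with $s_k<4$, superposition and Lemma~\ref{lem:scalar} give
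\begin{equation}\label{eq:duhamel}
|x_k|\le c_3\Delta_k^{-1/2}\tau_k^{-3/2}\Big(\tau_j^{3/2}\varepsilon_1+\sum_{j\le i<k}h_i\tau_i^{3/2}|x_i|^{1+\nu}\Big),
\end{equation}
where $c_3$ is independent of $T_1$ and $\delta$. Induction in \eqref{eq:duhamel} yields
\begin{equation}\label{eq:boot}
|x_k|\le2c_3\varepsilon_1\Delta_k^{-1/2}(\tau_j/\tau_k)^{3/2},
\end{equation}
provided that $(2c_3)^{1+\nu}\varepsilon_1^\nu\,\Sigma\le1$, where
\[
\Sigma=\sum_{i\ge j,\ s_i<4}h_i(\tau_j/\tau_i)^{3\nu/2}\Delta_i^{-(1+\nu)/2}.
\]
Since $3\nu/2>1$, comparison with an integral bounds the terms with $s_i\le2$ by $O(\tau_j)$. Terms with $s_i>2$ occur only if $p>2$. Let $K$ then be the real number with $s_K=4$. For these terms $\tau_i\asymp K$ and $\Delta_i\asymp(K-i+1)/K$. Their sum is $O(\tau_j^{3\nu/2}K^{1-3\nu/2}\log K)$, which tends to zero as $\delta\to0$ with $T_1$ fixed.

Hence $\varepsilon_1^\nu\Sigma=O(T_1^{1-b\nu})+o(1)$. Because $b\nu>1$, the required condition holds if we choose $T_1$ large and then $\delta$ small. Finally, \eqref{eq:boot}, smoothness and \eqref{eq:edge} give
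\[
f(x_k)=O(\Delta_k^{-1}\tau_k^{-3})=O(\tau_k^{-2})=O\big((\delta k)^{-p}\big).
\]
This proves (c). \qed

\end{document}
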